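\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bO}{\mathbf{O}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bR}{\mathbf{R}}
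\newcommand{\Sph}{\mathcal{S}^{d-1}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\EE}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\SMN}{\texttt{SMN}}\newcommand{\MNN}{\texttt{MNN}}
\newcommand{\step}[1]{\medskip\noindent\underline{\emph{#1}}\ }

\title{The Minimax Rate for Exploiting Observation Bias\\ in Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study matrix completion in the model of Jedra, Mann, Park and Shah, where unobserved factors on the unit sphere of $\RR^d$ determine both the entries of an $n\times n$ matrix and the probabilities with which they are revealed. At sampling level $\rho=n^{-\beta}$, their entry-wise guarantee is $\widetilde O(n^{-(2-\beta)/(2d)})$, for $d\ge3$, $\beta<1/4$ and non-degenerate outcomes. We remove the non-degeneracy assumption and show that, for every fixed $d\ge2$ and all $\rho\ge \log n/n$, the minimax entry-wise error is, up to constant factors,
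\[
\sqrt{\frac{\log n}{n\rho}}+\Big(\frac{\log n}{n^2\rho}\Big)^{\frac1{d+2}}.
\]
The upper bound is attained in polynomial time by a multiscale neighborhood method, which does not need the matrix to have low rank. It follows that observation bias improves the minimax rate by a power of $n$. For $\beta<(d-1)/(d+1)$, a biased sample even permits a smaller worst-case error than a noisy observation of every entry. If non-degeneracy is assumed, the minimax rate is the first term alone.
\end{abstract}

\section{Introduction}

In matrix completion one sees noisy values $y_{ij}$ of some entries of a matrix $\bX=(x_{ij})$ and must predict all of its entries. The revealed positions are recorded in a binary mask $\bA=(a_{ij})$. We measure the quality of a prediction by its largest error over all entries.

\paragraph{The MCAR framework.} When entries are missing completely at random, the mask says nothing about $\bX$. For incoherent, well-conditioned matrices of fixed rank sampled with probability $\rho$, spectral and convex methods have entry-wise error of order $\sqrt{\log n/(n\rho)}$ \cite{AFWZ,CCFMY}.

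\paragraph{The MNAR framework.} When entries are missing not at random, the mask is a second source of data. In a recommender system, the tastes that determine a user's ratings also determine what the user chooses to rate. Jedra, Mann, Park and Shah \cite{JMPS} formalized this with latent unit vectors $\bu_i,\bv_j\in\RR^d$, for which
\[
\PP(a_{ij}=1\mid \bu_i,\bv_j)=\tfrac\rho2(1+\bu_i^\top\bv_j),\qquad x_{ij}=\theta(\bu_i)^\top\phi(\bv_j),
\]
where $\theta,\phi$ are unknown Lipschitz maps. Their Mask Nearest Neighbor algorithm (\MNN) learns latent distances from the mask, averages over clusters, and imputes the poorly sampled clusters. Their Theorem~1 bounds its entry-wise error by $\widetilde O(n^{-(2-\beta)/(2d)})$ when $\rho=n^{-\beta}$, $\beta<1/4$, $d\ge3$, and $\theta,\phi$ are non-degenerate (Definition~\ref{def:nd} below).

\paragraph{The question of interest.} That theorem has no matching lower bound, and so leaves the following open.
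\begin{center}
\emph{What is the smallest entry-wise error attainable in this model,\\ and is it smaller than what any method could attain without the bias?}
\end{center}

\subsection{Prior work on the MNAR framework}

\paragraph{Methods that withstand the bias.} One line of work estimates the observation probabilities and corrects for them, with guarantees in mean squared error \cite{MC,BC}. Synthetic nearest neighbors \cite{ADSS} gives entry-wise guarantees for low-rank matrices, using fully observed anchor blocks. Two-sided nearest neighbors \cite{SPD} handles H\"older latent functions. Its guarantees depend on a lower bound for the observed fraction of every neighborhood block, and in the model above this fraction degenerates near the pairs with $\bv_j=-\bu_i$.

\paragraph{Methods that use the bias.} The closest work is \cite{JMPS}, from which we take the model and the plan of learning the geometry from the mask before looking at outcomes. More recently, Chen, Niu, Xu and Zhu \cite{CNXZ} coupled a low-rank outcome matrix to a logistic low-rank mask. Their coupling is linear, their probabilities are bounded below, and their guarantees are in Frobenius norm. We know of no earlier determination of the minimax rate in the model of \cite{JMPS}.

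\paragraph{Ideas we borrow.} The approximation $x_{ij}\approx x_{il}+x_{kj}-x_{kl}$, whose error is a product of two distances, underlies doubly robust nearest neighbors \cite{DRNN}. Telescoping such differences over many scales is the idea of Smolyak's construction and of the sparse grid combination technique \cite{Smolyak,GSZ}. Our block averages are H\'ajek's self-normalized inverse propensity estimates \cite{Hajek}. That zeros of a design density change regression rates is known from the work of Ga\"iffas \cite{Gaiffas}. Spectral estimation of latent positions, its one-step refinement, and lower bounds for locating the positions are studied in \cite{Athreya,XX,YL,GIV}. Our first stage is a sample-split version of those methods. What is new is a placement of the multiscale blocks around the zeros of the propensity which makes the bias, the noise and the propensity error all summable over scales, together with a lower bound showing that nothing better is possible.

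\subsection{Contributions}

Throughout, we write
\begin{equation}\label{eq:rates}
\tau_n=\sqrt{\frac{\log n}{n\rho}},\qquad \omega_n=\Big(\frac{\log n}{n^2\rho}\Big)^{\frac1{d+2}} .
\end{equation}
\begin{itemize}
\item[(a)] \emph{A faster rate under weaker assumptions.} We introduce Staircase Mask Neighbors (\SMN) and prove that its entry-wise error is $O(\tau_n+\omega_n)$, with a constant polynomial in $d$ (Theorem~\ref{thm:main}). It needs neither non-degeneracy nor low rank, and it is consistent as soon as $n\rho/\log n\to\infty$.
\item[(b)] \emph{A matching lower bound.} For fixed $d$, no estimator improves on this rate by more than a constant factor (Theorem~\ref{thm:lower}). With the latent factors revealed, the minimax rate is $\omega_n$. Hiding them therefore leaves the rate unchanged exactly when $\beta<1-2/d$.
\item[(c)] \emph{A provable gain from the bias.} For every $\beta<1$, \SMN{} beats by a power of $n$ the worst-case error of every estimator that uses an unbiased sample of the same size. For $\beta<(d-1)/(d+1)$ it also beats every estimator that sees the whole noisy matrix (Corollary~\ref{cor:gain}).
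\item[(d)] \emph{The non-degenerate case.} Under the non-degeneracy assumption of \cite{JMPS}, the same tools show that the minimax rate is $\tau_n$ (Theorem~\ref{thm:nd}).
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Outcomes & Range & Exponent & Bound\\
\midrule
\cite[Theorem 1]{JMPS} & non-degenerate & $d\ge3$, $\beta<\frac14$ & $\frac{2-\beta}{2d}$ & upper\\[3pt]
Theorems \ref{thm:main}, \ref{thm:lower} & general & $d\ge2$, $\beta<1$ & $\frac{2-\beta}{d+2}\wedge\frac{1-\beta}{2}$ & upper and lower\\[3pt]
Theorem \ref{thm:nd} & non-degenerate & $d\ge2$, $\beta<1$ & $\frac{1-\beta}{2}$ & upper and lower\\
\bottomrule
\end{tabular}
\caption{Entry-wise error $n^{-\text{exponent}}$, up to logarithms, when $\rho=n^{-\beta}$.}
\end{table}

\subsection{Notation}

The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry, $\sigma_k(\cdot)$ is the $k$th singular value, and $\dagger$ marks the pseudo-inverse. Minimum and maximum are written $\wedge$ and $\vee$. The uniform probability measure on the unit sphere $\Sph\subset\RR^d$ is $\mu$, and $\cB(\bz,r)=\{\bw\in\Sph:\|\bw-\bz\|\le r\}$. The constants $C,C_0,C_1,C_2\ge1$ are universal, and $C$ may change from line to line.

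\section{Model Description}

\subsection{The MNAR model}

Let $n\ge3$, $d\ge2$ and $\rho\in(0,1]$. As in \cite{JMPS}, the algorithm is given $d$ and $\rho$.

\paragraph{Latent factors and observations.} The user factors $(\bu_i)_{i\in[n]}$ and item factors $(\bv_j)_{j\in[n]}$ are independent with law $\mu$. They are the rows of $\bU$ and $\bV$. Given the factors, the $a_{ij}$ are independent Bernoulli variables with means
\begin{equation}\label{eq:p}
p_{ij}=\frac\rho2(1+\bu_i^\top\bv_j)=\frac\rho4\|\bu_i+\bv_j\|^2 .
\end{equation}
When $a_{ij}=1$ we see $y_{ij}=x_{ij}+\xi_{ij}$, and $\bY$ denotes the array of these values. The $\xi_{ij}$ are centered and $\sigma^2$-sub-gaussian. They are independent of each other and of $(\bU,\bV,\bA)$.

\paragraph{Outcomes.} We have $x_{ij}=f(\bu_i,\bv_j)$ for an unknown $f$. The class of \cite{JMPS}, denoted $\cF(L,B)$, consists of the functions $f(\bu,\bv)=\theta(\bu)^\top\phi(\bv)$ with $L$-Lipschitz maps $\theta,\phi:\Sph\to[-B,B]^d$, where $L,B>0$. Our lower bounds are proved within this class. Our main upper bound holds on the class $\cM(\Lambda)$ of all $f$ with $|f|\le\Lambda$ and
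\begin{align}
|f(\bu,\bv)-f(\bu',\bv')|&\le\Lambda(\|\bu-\bu'\|+\|\bv-\bv'\|),\label{eq:lip}\\
|f(\bu,\bv)-f(\bu',\bv)-f(\bu,\bv')+f(\bu',\bv')|&\le\Lambda\|\bu-\bu'\|\,\|\bv-\bv'\|.\label{eq:mixed}
\end{align}
For $f=\theta^\top\phi$, the difference in \eqref{eq:mixed} equals $(\theta(\bu)-\theta(\bu'))^\top(\phi(\bv)-\phi(\bv'))$. Hence $\cF(L,B)\subset\cM(dB^2\vee L^2)$. Every $C^2$ function on $\RR^{2d}$ also restricts to a member of some $\cM(\Lambda)$, so $\bX$ may have full rank.

\paragraph{Objective.} We seek the order of the minimax risk
\[
\mathfrak R_n(\cF)=\inf_{\widehat\bX}\sup_{f\in\cF}\EE\|\widehat\bX-\bX\|_{\max},
\]
where $\widehat\bX$ ranges over the functions of $(\bA,\bY)$.

\subsection{What makes this model hard?}

By \eqref{eq:p}, almost nothing is observed near the \emph{antipodal set} $\{\bv=-\bu\}$, yet we must predict there too. In \cite{JMPS} these entries are imputed from distant ones, under the following assumption.

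\begin{definition}[Non-degeneracy \cite{JMPS}]\label{def:nd}
Let $m,\kappa>0$. A map $\theta:\Sph\to\RR^d$ is $(m,\kappa)$-non-degenerate if $\|\theta\|\ge m$ everywhere and $\tilde\theta=\theta/\|\theta\|$ satisfies $\|\tilde\theta(\bu)-\tilde\theta(\bu')\|\ge\kappa\|\bu-\bu'\|$ for all $\bu,\bu'$. We use the same term for $f=\theta^\top\phi\in\cF(L,B)$ when both maps have this property.
\end{definition}

In that case $\kappa\le1$, and $\tilde\theta,\tilde\phi$ are continuous injections of the sphere into itself. By invariance of domain and connectedness they are onto, a fact also used in \cite{JMPS}. So a non-degenerate $f$ must take both signs. This excludes all nonnegative outcome functions, including the one in the simulations of \cite{JMPS}. Without the assumption, $f$ may have a feature confined to a small neighborhood of an antipodal pair, and distant entries cannot reveal it. Such features are the source of the term $\omega_n$.

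\section{Staircase Mask Neighbors (SMN)}

The algorithm has one parameter, a target accuracy $\varepsilon>0$. If $\varepsilon>1/64$ it returns $\widehat\bX=0$. Otherwise, fix three disjoint subsets of $[n]$ of size $n_0=\lfloor n/3\rfloor$. For any pair $(i,j)$, one of them contains neither $i$ nor $j$. It therefore suffices to take one such \emph{pilot set} $T_0$, put $T=[n]\setminus T_0$, and describe the predictions on $T\times T$.

\subsection{Position Estimation, Neighborhoods}

Let the columns of $\bW,\bZ\in\RR^{n_0\times d}$ be the $d$ leading left and right singular vectors of
\[
\bM=\frac{2d}{n_0\rho}\big(a_{kl}-\rho/2\big)_{k,l\in T_0}.
\]
Project the rows of $\sqrt{n_0/d}\,\bW$ and $\sqrt{n_0/d}\,\bZ$ onto the unit ball, and call the results $(\tilde\bu_l)_{l\in T_0}$ and $(\tilde\bv_l)_{l\in T_0}$. For $k\in T$ set
\[
\check\bu_k=\frac{2d}{n_0\rho}\sum_{l\in T_0}(a_{kl}-\rho/2)\tilde\bv_l,\qquad
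\check\bv_k=\frac{2d}{n_0\rho}\sum_{l\in T_0}(a_{lk}-\rho/2)\tilde\bu_l .
\]
Let $\hat\bu_k,\hat\bv_k$ be these vectors scaled to unit length, with a zero vector replaced by any unit vector. The estimated neighborhoods and propensities are
\begin{gather*}
\cU(\bz,r)=\{k\in T:\|\hat\bu_k-\bz\|\le r\},\qquad \cV(\bz,r)=\{l\in T:\|\hat\bv_l-\bz\|\le r\},\\
\hat p_{kl}=\tfrac\rho4\|\hat\bu_k+\hat\bv_l\|^2 .
\end{gather*}
This stage reads no entry of $T\times T$.

\subsection{Outcome Prediction}

\paragraph{Block averages.} For nonempty $I,J\subset T$, the mean of the block $I\times J$ and its estimate are
\[
x(I,J)=\frac1{|I||J|}\sum_{k\in I,\,l\in J}x_{kl},\qquad
\hat x(I,J)=\frac{\sum_{k\in I,\,l\in J}a_{kl}y_{kl}/\hat p_{kl}}{\sum_{k\in I,\,l\in J}a_{kl}/\hat p_{kl}} .
\]
We set $\hat x(I,J)=0$ if the block has no observation, and we abbreviate $\{i\}$ to $i$. All blocks used below have $\hat p_{kl}>0$.

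\paragraph{Scales.} Put $h=\sqrt\varepsilon$ and $\lambda=2^{-1/(2d)}$. Level $t$ has a small radius, a large radius and an offset:
\[
r_t=(\lambda/2)^th,\qquad R_t=(2\lambda)^th,\qquad b_t=2^th .
\]
Let $t_\star$ be the largest integer $t\ge0$ with $r_t\ge8\varepsilon$. It exists because $h\le1/8$. For $0\le t\le t_\star$,
\begin{equation}\label{eq:scales}
r_tb_t=\lambda^t\varepsilon,\qquad 8\varepsilon\le r_t\le h\le R_t\le b_t\le\tfrac18,\qquad r_{t_\star}\le20\varepsilon .
\end{equation}
Also $\sum_{t\ge0}\lambda^t\le4d$, since $1-2^{-x}\ge x/2$ on $[0,1]$.

\paragraph{Centers.} We move the large neighborhoods away from the antipodal set with the following observation.

\begin{lemma}\label{lem:center}
For $\bz,\bz',\bz''\in\Sph$ and $0<b\le1/8$, there is $\bw\in\cB(\bz,8b)$ with $\|\bw+\bz'\|\wedge\|\bw+\bz''\|\ge4b$.
\end{lemma}
\begin{proof}
Take $\bz$ and the two points at distance $8b$ from it on a great circle. These three points are pairwise at least $8b$ apart. The open balls of radius $4b$ around $-\bz'$ and $-\bz''$ each contain at most one of them.
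\end{proof}

Fix $i,j\in T$. For each $t\le t_\star$, choose $\bw_t\in\cB(\hat\bv_j,8b_t)$ and then $\bz_t\in\cB(\hat\bu_i,8b_t)$, by a fixed rule, so that
\begin{equation}\label{eq:centers}
\|\bw_t+\hat\bu_i\|\wedge\|\bz_t+\hat\bv_j\|\wedge\|\bz_t+\bw_t\|\ge4b_t .
\end{equation}
Define
\[
I_t=\cU(\hat\bu_i,r_t),\qquad J_t=\cV(\hat\bv_j,r_t),\qquad I_t'=\cU(\bz_t,R_t),\qquad J_t'=\cV(\bw_t,R_t).
\]

\paragraph{Prediction.} The output of \SMN{} is
\begin{equation}\label{eq:est}
\begin{split}
\hat x_{ij}={}&\hat x(I_0,J_0')+\sum_{t=1}^{t_\star}\big[\hat x(I_t,J_t')-\hat x(I_{t-1},J_t')\big]\\
&+\hat x(I_0',J_0)+\sum_{t=1}^{t_\star}\big[\hat x(I_t',J_t)-\hat x(I_t',J_{t-1})\big]-\hat x(I_0',J_0').
\end{split}
\end{equation}
The \emph{level} of a block in \eqref{eq:est} is the index of its primed side, so each level has at most four blocks. The first line estimates $x(i,J_0')$, by narrowing the set of users towards $i$ while widening the set of items. The whole expression estimates $x(i,J_0')+x(I_0',j)-x(I_0',J_0')$.

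The three scales have separate roles. The offset $b_t$ grows, so higher levels are better sampled. The product $r_tb_t$, which governs the bias, decays geometrically. So does the ratio $R_t/b_t$, which governs the effect of errors in $\hat p_{kl}$.

With the choice of $\varepsilon$ below, $t_\star=O(\log n)$. A direct implementation then takes three singular value decompositions and $O(n^4\log n)$ further operations.

\section{Prediction Guarantee of SMN}

Theorem~\ref{thm:main} follows from four facts. The first stage locates all factors (Proposition~\ref{prop:pos}). Block averages away from the antipodal set are accurate (Proposition~\ref{prop:block}). Every block in \eqref{eq:est} is well sampled (Proposition~\ref{prop:size}). The exact block means combine to nearly $x_{ij}$ (Proposition~\ref{prop:bias}). These are proved in Appendices~\ref{app:pos} and~\ref{app:stair}. In this section $f\in\cM(\Lambda)$, and
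\[
1\le s\le n^{1/d},\qquad \ell_n=s\log n,\qquad \nu(r)=n(r/64)^{d-1}.
\]

\subsection{Positions, Block Averages}

\begin{proposition}\label{prop:pos}
There is a universal $C_1$ with the following property. If $\eta:=C_1d^{3/2}\sqrt s\,\tau_n\le1$, then with probability at least $1-2e^{-5\ell_n}$:
\begin{itemize}
\item[(i)] for some orthogonal $\bQ$, we have $\|\hat\bu_k-\bQ\bu_k\|\vee\|\hat\bv_k-\bQ\bv_k\|\le\eta$ for all $k\in T$;
\item[(ii)] $|\cU(\bz,r)|\wedge|\cV(\bz,r)|\ge\nu(r)$ for all $\bz\in\Sph$ and all $r\in[2\eta,1]$ with $\nu(r)\ge240\ell_n$.
\end{itemize}
\end{proposition}

Call this event $\cE$. It belongs to the $\sigma$-field $\cG$ generated by the factors and the mask outside $T\times T$.

\begin{proposition}\label{prop:block}
There is a universal $C_2$ with the following property. Let $I,J\subset T$ be $\cG$-measurable and let $b\ge4\eta$. Suppose that $\cE$ holds, that $\|\hat\bu_k+\hat\bv_l\|\ge b$ on $I\times J$, and that $N:=\rho b^2|I||J|\ge C_2\ell_n$. Then, with probability at least $1-3e^{-10\ell_n}$ given $\cG$,
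\[
|\hat x(I,J)-x(I,J)|\le C\,\frac\eta b\,\mathrm{osc}(I,J)+C(\Lambda+\sigma)\sqrt{\ell_n/N},
\]
where $\mathrm{osc}(I,J)=\max_{I\times J}x_{kl}-\min_{I\times J}x_{kl}$.
\end{proposition}

\subsection{The Staircase}

The next two propositions assume that
\begin{equation}\label{eq:eps}
\eta\vee C_0\sqrt s\,\omega_n\le\varepsilon\le1/64,
\end{equation}
where $C_0\ge C_1$ is a sufficiently large universal constant.

\begin{proposition}\label{prop:size}
Under \eqref{eq:eps} and on $\cE$, for all $i,j\in T$, every block $I\times J$ of level $t$ satisfies
\[
\min_{I\times J}\|\hat\bu_k+\hat\bv_l\|\ge b_t,\qquad \mathrm{osc}(I,J)\le6\Lambda R_t,\qquad
\rho b_t^2|I||J|\ge C_2\,\frac{2^t}{t+1}\,\frac{\ell_n}{\varepsilon^2}.
\]
\end{proposition}

\begin{proposition}\label{prop:bias}
Let $\bar x_{ij}$ be the right side of \eqref{eq:est} with every $\hat x(I,J)$ replaced by $x(I,J)$. Under \eqref{eq:eps} and on $\cE$, we have $|\bar x_{ij}-x_{ij}|\le570\,d\Lambda\varepsilon$ for all $i,j\in T$.
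\end{proposition}

\subsection{Main prediction error guarantee}

\begin{theorem}\label{thm:main}
Let $n\ge3$, $d\ge2$, $\rho\in(0,1]$ and $1\le s\le n^{1/d}$. Run \SMN{} with
\[
\varepsilon=C_0\sqrt s\,\bigg[d^{3/2}\sqrt{\frac{\log n}{n\rho}}+\Big(\frac{\log n}{n^2\rho}\Big)^{\frac1{d+2}}\bigg].
\]
For every $f\in\cM(\Lambda)$, with probability at least $1-n^{-s}$,
\[
\max_{i,j\in[n]}|\hat x_{ij}-x_{ij}|\le C\,(d\Lambda+\sigma)\,(\varepsilon\wedge1).
\]
In particular this holds for every $f\in\cF(L,B)$, with $\Lambda=dB^2\vee L^2$.
\end{theorem}

The algorithm uses neither $\Lambda$ nor $\sigma$. In the range $d\ge3$, $\beta<1/4$ of \cite{JMPS}, the second term dominates, and the exponent of \cite{JMPS} is multiplied by $2d/(d+2)$.

\paragraph{Proof of Theorem \ref{thm:main}.} If $\varepsilon>1/64$, the error is at most $\Lambda\le64\Lambda(\varepsilon\wedge1)$. Otherwise \eqref{eq:eps} holds. Fix a pilot set, condition on $\cG$, and suppose that $\cE$ holds.

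\step{Step 1. (One block).} Take a block of level $t$. We have $b_t\ge8\varepsilon\ge4\eta$ and $R_t/b_t=\lambda^t$. By Propositions~\ref{prop:block} and~\ref{prop:size}, with conditional probability at least $1-3e^{-10\ell_n}$,
\begin{equation}\label{eq:oneblock}
|\hat x(I,J)-x(I,J)|\le C\Lambda\varepsilon\lambda^t+C(\Lambda+\sigma)\varepsilon\sqrt{(t+1)2^{-t}} .
\end{equation}

\step{Step 2. (Summing over levels).} Suppose \eqref{eq:oneblock} holds for all blocks. Each level has at most four blocks, $\sum_t\lambda^t\le4d$, and $\sum_t\sqrt{(t+1)2^{-t}}<\infty$. So $|\hat x_{ij}-\bar x_{ij}|\le C(d\Lambda+\sigma)\varepsilon$. Proposition~\ref{prop:bias} then gives the claimed bound on $T\times T$.

\step{Step 3. (The union bound).} Since $h\ge1/n$ and $2^{t_\star}h\le1/8$, we have $t_\star+1\le n$. A pilot set thus involves at most $4n^3$ blocks. Using $e^{\ell_n}\ge n\ge3$, the failure probability over the three pilot sets is at most
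\[
3\big(2e^{-5\ell_n}+12n^3e^{-10\ell_n}\big)\le e^{-\ell_n}=n^{-s}.
\]
This proves the theorem.\qed

\section{Comparison with lower bounds}

In this section the noise is $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The constants $c,K>0$, the constants in $\asymp$, and the meaning of ``$n$ large'' may depend on $d,L,B,\sigma$, and on $m,\kappa$ where these appear. They never depend on $\rho$. The proofs are in Appendices~\ref{app:lower} and~\ref{app:nd}.

\paragraph{The minimax rate.} Both terms of Theorem~\ref{thm:main} are necessary.

\begin{theorem}\label{thm:lower}
For $n$ large, every $\rho\in(0,1]$ and every estimator,
\[
\sup_{f\in\cF(L,B)}\PP\Big(\|\widehat\bX-\bX\|_{\max}\ge c\,\big((\tau_n+\omega_n)\wedge1\big)\Big)\ge\frac14 .
\]
If $\tau_n\le1$, the same bound with threshold $c\,\omega_n$ holds for estimators that also see $\bU$ and $\bV$.
\end{theorem}

Take $s=1$ in Theorem~\ref{thm:main} and clip the output to $[-\Lambda,\Lambda]$. The failure event then adds at most $2\Lambda/n$ to the risk. Together with Theorem~\ref{thm:lower}, this gives, for $n$ large,
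\begin{equation}\label{eq:minimax}
\mathfrak R_n(\cF(L,B))\asymp\mathfrak R_n(\cM(dB^2\vee L^2))\asymp(\tau_n+\omega_n)\wedge1 .
\end{equation}
In particular, uniformly consistent estimation is possible if and only if $n\rho/\log n\to\infty$.

\paragraph{Comparison with supervised learning.} If the factors are revealed, we may take $\hat\bu_k=\bu_k$, $\hat\bv_k=\bv_k$ and $\eta=0$. The proof of Theorem~\ref{thm:main} uses $\varepsilon$ only through \eqref{eq:eps}, so $\varepsilon=C_0\omega_n$ is then admissible for $s=1$. By Theorem~\ref{thm:lower}, the supervised minimax rate is $\omega_n$ whenever $\tau_n\le1$. For $\rho=n^{-\beta}$, we have $\tau_n=O(\omega_n)$ exactly when $\beta<1-2/d$.

\paragraph{Comparison with unbiased sampling.} The testing argument behind the term $\tau_n$ also provides a benchmark for uninformative masks.

\begin{proposition}\label{prop:mcar}
Replace \eqref{eq:p} by $p_{ij}\equiv\rho$. For $n$ large, the minimax risk over $\cF(L,B)$ is at least $c\,\big(\frac{\log n}{n\rho}\wedge1\big)^{1/(d+1)}$.
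\end{proposition}

\begin{corollary}\label{cor:gain}
Let $\rho=n^{-\beta}$ with $0\le\beta<1$. The minimax risk over $\cF(L,B)$ under \eqref{eq:p} is smaller by a positive power of $n$ than the minimax risk under $p_{ij}\equiv\rho/2$. If $\beta<(d-1)/(d+1)$, it is also smaller by a positive power of $n$ than the minimax risk under $p_{ij}\equiv1$.
\end{corollary}
\begin{proof}
The exponent $\frac{1-\beta}2\wedge\frac{2-\beta}{d+2}$ in \eqref{eq:minimax} exceeds $\frac{1-\beta}{d+1}$. It exceeds $\frac1{d+1}$ when $\beta<\frac{d-1}{d+1}$.
\end{proof}

The last statement has a simple explanation. Two users may have identical outcomes except on a few items, so that even their complete noisy rows barely distinguish them. A biased mask distinguishes them using all items.

\paragraph{Non-degenerate outcomes.} Non-degeneracy removes the term $\omega_n$.

\begin{theorem}\label{thm:nd}
Let $n$ be large and $\rho\in(0,1]$.
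\begin{itemize}
\item[(i)] There is an estimator, depending on $d,L,B,\sigma,m,\kappa$ and running in polynomial time when these are fixed, such that for every $(m,\kappa)$-non-degenerate $f\in\cF(L,B)$, we have $\|\widehat\bX-\bX\|_{\max}\le K(\tau_n\wedge1)$ with probability at least $1-1/n$.
\item[(ii)] For each such $f$, every estimator, even one that knows $f$, has $\|\widehat\bX-\bX\|_{\max}\ge c(\tau_n\wedge1)$ with probability at least $1/2$.
\end{itemize}
\end{theorem}

This is the order known for well-conditioned matrices under uniform sampling \cite{AFWZ}. The gain in Corollary~\ref{cor:gain} comes from outcome functions that Definition~\ref{def:nd} excludes.

\section{Conclusion}

We determined the minimax entry-wise rate in the shared latent factor model of \cite{JMPS}, with and without non-degeneracy, at every sampling level. The result shows that a biased mask can be worth more than all the outcomes it hides. Our bounds match in $n$ and $\rho$, and we do not claim that their dependence on $d$ or $\sigma$ is optimal. The constants in \SMN{} were chosen for the proofs, and we have not tested the method on data. A natural next step is to replace \eqref{eq:p} by an unknown link function.

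\appendix

\section{Proof of Proposition \ref{prop:pos}}\label{app:pos}

\subsection{Position Estimation}

The condition $\eta\le1$ says that $n\rho\ge C_1^2d^3\ell_n$. In particular $d\le n_0$, and in each use of Lemma~\ref{lem:bern} below the square root term dominates.

\step{Step 1. (Concentration on the pilot block).} Let $\bar\bU,\bar\bV$ be the rows of $\bU,\bV$ indexed by $T_0$, multiplied by $\sqrt{d/n_0}$. Then $\EE[\bM\mid\bU,\bV]=\bar\bU\bar\bV^\top$. Apply Lemma~\ref{lem:bern} to $\sum_{k\in T_0}(d\bu_k\bu_k^\top-\mathbf I)/n_0$ and to its item analogue, with $R=v=d/n_0$. Apply it also to $(a_{kl}-p_{kl})_{k,l\in T_0}$ given the factors, with $R=1$ and $v=n\rho$. Outside an event of probability $3e^{-10\ell_n}$,
\[
\|\bar\bU^\top\bar\bU-\mathbf I\|\vee\|\bar\bV^\top\bar\bV-\mathbf I\|\vee\|\bM-\bar\bU\bar\bV^\top\|\le\zeta:=Cd\sqrt{\ell_n/(n\rho)} .
\]
For $C_1$ large, $\zeta\le1/10$.

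\step{Step 2. (A common rotation).} Let $\bU_0,\bV_0$ be the polar factors of $\bar\bU,\bar\bV$. They have orthonormal columns and lie within $\zeta$ of $\bar\bU,\bar\bV$, so $\|\bM-\bU_0\bV_0^\top\|\le4\zeta$. By Weyl's inequality, the first $d$ singular values of $\bM$ are within $4\zeta$ of $1$ and the others are at most $4\zeta$. Thus $\|\bM-\bW\bZ^\top\|\le4\zeta$, and
\[
\|\bW\bZ^\top-\bU_0\bV_0^\top\|\le8\zeta .
\]
Multiplying by $\bZ$ gives $\|\bW-\bU_0\bV_0^\top\bZ\|\le8\zeta$. So the singular values of $\bV_0^\top\bZ$ are within $8\zeta$ of $1$, and its orthogonal polar factor $\bO$ satisfies $\|\bW-\bU_0\bO\|\le16\zeta$. Moreover,
\[
\|\bZ-\bV_0\bO\|=\|\bU_0\bO\bZ^\top-\bU_0\bV_0^\top\|\le24\zeta .
\]
Hence $\|\bW-\bar\bU\bO\|\vee\|\bZ-\bar\bV\bO\|\le25\zeta$. Put $\bQ=\bO^\top$. These matrices have $d$ columns, and projection onto the unit ball is a contraction. Therefore
\[
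\sum_{l\in T_0}\|\tilde\bv_l-\bQ\bv_l\|^2\le n_0(25\zeta)^2,
\]
and the same holds for the users, with the same $\bQ$.

\step{Step 3. (The remaining rows).} Condition on the factors and the pilot block. For $k\in T$, the mean of $\check\bu_k$ is
\[
\frac d{n_0}\sum_{l\in T_0}\tilde\bv_l\bv_l^\top\bu_k=\bQ\bar\bV^\top\bar\bV\bu_k+\frac d{n_0}\sum_{l\in T_0}(\tilde\bv_l-\bQ\bv_l)\bv_l^\top\bu_k .
\]
The first term is within $\zeta$ of $\bQ\bu_k$. Since $\sum_{l\in T_0}(\bv_l^\top\bu_k)^2\le2n_0/d$, Cauchy--Schwarz bounds the norm of the second by $25\sqrt{2d}\,\zeta$. Next apply Lemma~\ref{lem:bern} to $\sum_{l\in T_0}(a_{kl}-p_{kl})\tilde\bv_l$, with $R=1$ and $v=n\rho$. It shows that $\check\bu_k$ is within $C\zeta$ of its mean, except with probability $e^{-10\ell_n}$. Scaling to unit length at most doubles the distance to the unit vector $\bQ\bu_k$. Items are treated in the same way. For $C_1$ large, (i) thus fails with probability at most $(2n+3)e^{-10\ell_n}\le e^{-5\ell_n}$.

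\subsection{Coverage}

Consider the radii $r'\in\{2^{-2},2^{-3},\dots\}$ with $n(r'/8)^{d-1}\ge240\ell_n$. There are at most $n$ of them. For each, fix a maximal subset of $\Sph$ with pairwise distances greater than $r'$. It is an $r'$-net, and the caps of radius $r'/2$ around its points are disjoint. By Lemma~\ref{lem:cap}, it has at most $(8/r')^{d-1}\le n$ points.

The number of $k\in T$ with $\bu_k$ within $r'$ of a given net point is binomial. Its mean is at least
\[
\tfrac{2n}3(r'/4)^{d-1}\ge\tfrac43\,n(r'/8)^{d-1}\ge320\ell_n .
\]
By Chernoff's bound, it falls below three quarters of its mean with probability at most $e^{-10\ell_n}$. So, except with probability $2n^2e^{-10\ell_n}\le e^{-5\ell_n}$, all these counts are at least $n(r'/8)^{d-1}$, for users and for items.

Now let $\bz,r$ be as in (ii), and take the dyadic $r'\in(r/8,r/4]$. Then $n(r'/8)^{d-1}\ge\nu(r)\ge240\ell_n$. The cap $\cB(\bQ^\top\bz,r/2)$ contains a cap of radius $r'$ around a net point, so it contains $\bu_k$ for at least $\nu(r)$ indices $k\in T$. By (i) and $\eta\le r/2$, these indices belong to $\cU(\bz,r)$. The same argument applies to $\cV(\bz,r)$.\qed

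\section{Proofs of Propositions \ref{prop:block}, \ref{prop:size} and \ref{prop:bias}}\label{app:stair}

\subsection{Proof of Proposition \ref{prop:block}}

Given $\cG$, the variables $(a_{kl})_{k,l\in T}$ are independent with means $p_{kl}$, and $I,J,\hat p_{kl}$ are fixed. All sums below run over $I\times J$.

Put $q_{kl}=p_{kl}/\hat p_{kl}$. On $\cE$, the norms $\|\bu_k+\bv_l\|$ and $\|\hat\bu_k+\hat\bv_l\|$ differ by at most $2\eta$. By \eqref{eq:p}, $|\sqrt{q_{kl}}-1|\le2\eta/b\le1/2$, so
\[
1/4\le q_{kl}\le9/4,\qquad|q_{kl}-1|\le5\eta/b .
\]
Let $g_{kl}=a_{kl}/(\hat p_{kl}|I||J|)$ and $D=\sum g_{kl}$. Then $0\le g_{kl}\le4/N$, $\EE[D\mid\cG]\ge1/4$ and $\sum\EE[g_{kl}^2\mid\cG]\le9/N$. For $C_2$ large, Lemma~\ref{lem:bern} gives $D\ge1/8$. In that case
\[
\hat x(I,J)-x(I,J)=\frac1D\sum g_{kl}\big(x_{kl}-x(I,J)\big)+\frac1D\sum g_{kl}\xi_{kl}.
\]
The numbers $x_{kl}-x(I,J)$ sum to zero. So the first sum has conditional mean
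\[
\frac1{|I||J|}\sum(q_{kl}-1)\big(x_{kl}-x(I,J)\big),
\]
which is at most $(5\eta/b)\,\mathrm{osc}(I,J)$ in absolute value. By Lemma~\ref{lem:bern}, that sum is within $C\Lambda\sqrt{\ell_n/N}$ of its mean.

Given $\cG$ and the whole mask, the second term is sub-gaussian with variance proxy $\sigma^2\sum g_{kl}^2/D^2\le4\sigma^2/(ND)\le32\sigma^2/N$. Its absolute value is therefore at most $C\sigma\sqrt{\ell_n/N}$. Each of the three probabilistic bounds fails with probability at most $e^{-10\ell_n}$.\qed

\subsection{Proof of Proposition \ref{prop:size}}

\step{Step 1. (Geometry).} Both sides of a block of level $t$ are neighborhoods of radius at most $R_t$. By \eqref{eq:centers}, the sum of their centers has norm at least $4b_t$. So $\|\hat\bu_k+\hat\bv_l\|\ge4b_t-2R_t\ge b_t$ on the block. The true factors on either side have diameter at most $2R_t+2\eta\le3R_t$, and \eqref{eq:lip} gives $\mathrm{osc}(I,J)\le6\Lambda R_t$.

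\step{Step 2. (Large neighborhoods).} Since $\omega_n\ge n^{-2/(d+2)}$, we have $h\ge\sqrt{C_0}\,n^{-1/(d+2)}$. Also $\frac3{d+2}\ge\frac3{2d}$, and $\ell_n\le n^{1/d}\cdot4d\,n^{1/(4d)}$. Hence
\begin{equation}\label{eq:nuh}
\nu(h)\ge\big(\sqrt{C_0}/64\big)^{d-1}n^{3/(2d)}\ge240\,\ell_n\,n^{1/(4d)},
\end{equation}
once $C_0$ is so large that $(\sqrt{C_0}/64)^{d-1}\ge960d$ for all $d\ge2$. By \eqref{eq:scales}, all radii in use lie in $[2\eta,1]$. As $R_t\ge h$, Proposition~\ref{prop:pos}(ii) gives $|I_t'|\wedge|J_t'|\ge\nu(R_t)$.

\step{Step 3. (Small neighborhoods).} We claim that
\begin{equation}\label{eq:small}
|I_t|\wedge|J_t|\ge\frac{\nu(r_t)}{960\,d^2s\,(t+1)} .
\end{equation}
If $\nu(r_t)\ge240\ell_n$, this follows from Proposition~\ref{prop:pos}(ii). Otherwise, combine $\nu(r_t)\ge2^{-td}\nu(h)$ with \eqref{eq:nuh} to get $2^{td}\ge n^{1/(4d)}$. Then $\log n\le4d^2t$, so $\nu(r_t)<240\ell_n\le960d^2st$, and the right side of \eqref{eq:small} is below $1$. The claim now holds because $i\in I_t$ and $j\in J_t$.

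\step{Step 4. (Blocks).} Note that $I_{t-1}\supset I_t$, $J_{t-1}\supset J_t$ and $R_0=r_0$. Also $b_t^2=4^t\varepsilon$, $r_tR_t=\lambda^{2t}\varepsilon$ and $\lambda^{2t(d-1)}\ge2^{-t}$. So every block of level $t$ satisfies
\[
\rho b_t^2|I||J|\ge\frac{\rho\,4^t\varepsilon\,\nu(r_t)\nu(R_t)}{960\,d^2s\,(t+1)}
\ge\frac{2^t}{(t+1)\varepsilon^2}\cdot\frac{n^2\rho\,\varepsilon^{d+2}}{960\,d^2\,64^{2d}\,s}.
\]
By \eqref{eq:eps} and $d\ge2$, we have $n^2\rho\,\varepsilon^{d+2}\ge C_0^{d+2}s^2\log n=C_0^{d+2}s\,\ell_n$. It remains to take $C_0$ so large that $C_0^{d+2}\ge960\,C_2\,d^2\,64^{2d}$ for all $d\ge2$.\qed

\subsection{Proof of Proposition \ref{prop:bias}}

All the sets are nonempty by Proposition~\ref{prop:size}. On $\cE$, for $k\in I_t$ and $l\in J_t'$,
\[
\|\bu_k-\bu_i\|\le r_t+2\eta\le2r_t,\qquad\|\bv_l-\bv_j\|\le R_t+8b_t+2\eta\le10b_t .
\]
The symmetric bounds hold for $J_t$ and $I_t'$.

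Put $\delta_t(J)=x(I_t,J)-x(i,J)$. Let $S$ be the first line of \eqref{eq:est} with exact block means. Summation by parts gives
\[
S-x(i,J_0')=\sum_{t=0}^{t_\star-1}\big[\delta_t(J_t')-\delta_t(J_{t+1}')\big]+\delta_{t_\star}(J_{t_\star}').
\]
The $t$th bracket is the average of $x_{kl}-x_{il}-x_{kl'}+x_{il'}$ over $k\in I_t$, $l\in J_t'$ and $l'\in J_{t+1}'$. By \eqref{eq:mixed}, its absolute value is at most $\Lambda\cdot2r_t\cdot30b_t=60\Lambda\lambda^t\varepsilon$. By \eqref{eq:lip} and \eqref{eq:scales}, the last term is at most $2\Lambda r_{t_\star}\le40\Lambda\varepsilon$ in absolute value. Therefore
\[
|S-x(i,J_0')|\le(240d+40)\Lambda\varepsilon .
\]
The mirror image of $S$ approximates $x(I_0',j)$ to the same accuracy. Finally, averaging \eqref{eq:mixed} over $I_0'\times J_0'$ gives
\[
|x(i,J_0')+x(I_0',j)-x(I_0',J_0')-x_{ij}|\le\Lambda(10h)^2=100\Lambda\varepsilon .
\]
The three errors add up to $(480d+180)\Lambda\varepsilon\le570d\Lambda\varepsilon$.\qed

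\section{Proofs of the Lower Bounds}\label{app:lower}

Put $B_0=L\wedge B$ and $G=\{\bu\in\Sph:\be_1^\top\bu\ge1/2\}$, where $\be_1$ is the first coordinate vector. The constants $K$ and $c$ depend only on the model parameters. In each proof $c\le1$ is chosen last, and $K$ does not depend on it.

\subsection{The Cost of Unknown Factors}

Fix $f$ and condition on $\bV$. Let $\mathsf P_\bu$ be the law of one row of $(\bA,\bY)$ when its factor is $\bu$. Write $\mathrm{Aff}(\mathsf P,\mathsf P')=\int\sqrt{d\mathsf P\,d\mathsf P'}$. The next lemma holds for biased and for unbiased sampling.

\begin{lemma}\label{lem:row}
Let $\bR$ be orthogonal and $\Delta>0$. Suppose that for all $\bu\in G$,
\[
\max_j|f(\bu,\bv_j)-f(\bR\bu,\bv_j)|\ge2\Delta,\qquad\mathrm{Aff}(\mathsf P_\bu,\mathsf P_{\bR\bu})\ge n^{-1/4}.
\]
Then every estimator satisfies $\PP(\|\widehat\bX-\bX\|_{\max}<\Delta\mid\bV)\le\exp(-\mu(G)\sqrt n/4)$.
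\end{lemma}
\begin{proof}
Consider first a rule that estimates one row of $\bX$ from $\bV$ and the data of that row. Let $e(\bu)$ be the probability under $\mathsf P_\bu$ that it errs by at least $\Delta$ in some entry. For $\bu\in G$, no output succeeds for both $\bu$ and $\bR\bu$. So Lemma~\ref{lem:test}(i) gives $e(\bu)+e(\bR\bu)\ge n^{-1/2}/2$. Since $\bR$ preserves $\mu$, we get $\int e\,d\mu\ge\mu(G)n^{-1/2}/4$.

Let $\pi_i$ be the supremum, over all outputs for row $i$, of the posterior probability of success given $\bV$ and the data of row $i$. Success is an open condition, so rational outputs suffice, and measurable rules approach the supremum. Hence $\EE[\pi_i\mid\bV]\le1-\mu(G)n^{-1/2}/4$.

Given $\bV$, the pairs formed by a user's factor and that user's data are independent. So the posterior of $\bU$ is a product measure, and the $\pi_i$ are independent. The probability of success in all rows is thus at most $\EE[\prod_i\pi_i\mid\bV]\le(1-\mu(G)n^{-1/2}/4)^n$.
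\end{proof}

The affinity of a row is the product of the affinities of its entries. An entry with observation probabilities $p,p'\le\rho$ and means $x,x'$ has affinity
\[
\sqrt{(1-p)(1-p')}+\sqrt{pp'}\,e^{-(x-x')^2/(8\sigma^2)}\ge1-\chi,
\]
where
\begin{equation}\label{eq:chi}
\chi=\tfrac12\big(\sqrt p-\sqrt{p'}\big)^2+\tfrac12\big(\sqrt{1-p}-\sqrt{1-p'}\big)^2+\frac{\rho(x-x')^2}{8\sigma^2}.
\end{equation}
We have $1-\chi\ge e^{-2\chi}$ on $[0,1/2]$. So the affinity condition of Lemma~\ref{lem:row} holds if the values $\chi_j$ along the row satisfy
\begin{equation}\label{eq:chisum}
\max_j\chi_j\le\tfrac12,\qquad\sum_j\chi_j\le\tfrac18\log n .
\end{equation}

\paragraph{Proof of Theorem \ref{thm:nd}(ii).} Let $\gamma=c(\tau_n\wedge1)$. Let $\bR$ be a rotation of the first two coordinates with $\|\bR\be_1-\be_1\|=\gamma$. Then $\gamma/2\le\|\bR\bu-\bu\|\le\gamma$ on $G$. Under \eqref{eq:p},
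\[
\sqrt p=\tfrac{\sqrt\rho}2\|\bu+\bv\|,\qquad\sqrt{1-p}=\big(1-\rho+\tfrac\rho4\|\bu-\bv\|^2\big)^{1/2},
\]
and both are $(\sqrt\rho/2)$-Lipschitz in $\bu$. With \eqref{eq:lip}, this gives $\chi_j\le K\rho\gamma^2\le Kc^2\log n/n$. So \eqref{eq:chisum} holds for small $c$.

For $\bu\in G$, put $\bg=\theta(\bu)-\theta(\bR\bu)$. Non-degeneracy gives
\[
\|\bg\|^2\ge\|\theta(\bu)\|\,\|\theta(\bR\bu)\|\,\|\tilde\theta(\bu)-\tilde\theta(\bR\bu)\|^2\ge(m\kappa\gamma/2)^2 .
\]
Since $\tilde\phi$ is onto, some $\bv$ has $\bg^\top\phi(\bv)\ge m\|\bg\|$. With probability tending to one, the item factors form an $m/(2L)$-net of $\Sph$. On that event, $\max_j\bg^\top\phi(\bv_j)\ge m\|\bg\|/2\ge m^2\kappa\gamma/4$ for every $\bu\in G$. Apply Lemma~\ref{lem:row} with $\Delta=m^2\kappa\gamma/8$.\qed

\paragraph{Proof of Proposition \ref{prop:mcar}.} Let $r=c(\tau_n\wedge1)^{2/(d+1)}$ and $\bR=-\mathbf I$, and take
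\[
f(\bu,\bv)=B_0^2\,(\be_1^\top\bu)\,(r-\|\bv-\be_1\|)_+ ,
\]
which belongs to $\cF(L,B)$. We have $nr^{d-1}\ge c^{d-1}n^{2/(d+1)}\to\infty$. By Lemma~\ref{lem:cap} and Chernoff's bound, with probability tending to one, $\cB(\be_1,r/2)$ contains an item factor and $\cB(\be_1,r)$ contains at most $Knr^{d-1}$ of them.

On that event, the separation condition of Lemma~\ref{lem:row} holds with $\Delta=B_0^2r/4$. Only the last term of \eqref{eq:chi} is present, and only for items in $\cB(\be_1,r)$. So $\chi_j\le K\rho r^2$ and $\sum_j\chi_j\le Kn\rho r^{d+1}\le Kc^{d+1}\log n$. For small $c$, \eqref{eq:chisum} holds. For $n$ large the risk is then at least $\Delta/2$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

\step{Step 1. (The term $\tau_n$).} The function $f(\bu,\bv)=B_0^2\bu^\top\bv$ lies in $\cF(L,B)$ and is $(B_0,1)$-non-degenerate. Theorem~\ref{thm:nd}(ii) gives the threshold $c(\tau_n\wedge1)$, which settles the case $\tau_n>1$. It remains to obtain the threshold $c\,\omega_n$ when $\tau_n\le1$, for estimators that see the factors.

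\step{Step 2. (Bumps on the antipodal set).} Since $\tau_n\le1$, we have $n^{-2/(d+2)}\le\omega_n\le n^{-1/(d+2)}$. Let $r=\sqrt{c\,\omega_n}$ and $M=\lfloor1/r\rfloor$, so that $\log M\ge\log n/(4d+8)$ for $n$ large. Take equally spaced points $\bz_1,\dots,\bz_M$ on a great circle. They are at least $2r$ apart. Define
\[
f_\alpha(\bu,\bv)=B_0^2\,(r-\|\bu-\bz_\alpha\|)_+\,(r-\|\bv+\bz_\alpha\|)_+,\qquad\alpha\in[M].
\]
Each $f_\alpha$ belongs to $\cF(L,B)$. Let $\mathsf Q_\alpha$ be the law of $(\bU,\bV,\bA,\bY)$ under $f_\alpha$, and $\mathsf Q_0$ its law under $f=0$. The law of $(\bU,\bV,\bA)$ is the same in all cases.

On the support of $f_\alpha$ we have $\|\bu+\bv\|\le2r$, so the propensity is at most $\rho r^2$. By Lemma~\ref{lem:cap},
\[
\mathrm{KL}(\mathsf Q_\alpha\,\|\,\mathsf Q_0)=\frac{n^2}{2\sigma^2}\EE\big[p_{11}f_\alpha(\bu_1,\bv_1)^2\big]
\le Kn^2\cdot\rho r^2\cdot r^4\cdot r^{2(d-1)}=Kc^{d+2}\log n .
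\]
For $c$ small and $n$ large, Lemma~\ref{lem:test}(ii) shows that every test for $\alpha$ has average error probability at least $1/2$.

\step{Step 3. (From testing to estimation).} Let $\mathcal H$ be the event that every $\cB(\bz_\alpha,r/2)$ contains a user factor and every $\cB(-\bz_\alpha,r/2)$ contains an item factor. By Lemma~\ref{lem:cap}, $\PP(\mathcal H^c)\le2M\exp(-n(r/8)^{d-1})$. This tends to zero uniformly in $\rho$, because $r\ge\sqrt c\,n^{-1/(d+2)}$.

On $\mathcal H$, the matrices $\bX_\alpha=(f_\alpha(\bu_i,\bv_j))$ are pairwise at least $B_0^2r^2/4$ apart in $\|\cdot\|_{\max}$. Consider the test that selects the $\bX_\alpha$ nearest to $\widehat\bX$. On $\mathcal H$ it is correct whenever $\|\widehat\bX-\bX\|_{\max}<B_0^2r^2/8$. So for some $\alpha$, the error is at least $B_0^2c\,\omega_n/8$ with probability at least $1/2-\PP(\mathcal H^c)\ge1/4$. Taking the larger of this threshold and that of Step~1 completes the proof.\qed

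\section{Proof of Theorem \ref{thm:nd}(i)}\label{app:nd}

We apply the cross imputation formula of \cite{JMPS} to weighted averages over neighborhoods of constant radius. The weights remove the bias that such wide neighborhoods would otherwise cause. Constants in $O(\cdot)$ depend on the model parameters.

Take $s=1$ and $r=\frac1{16}\wedge\frac{m\kappa}{96L}$. If $\tau_n$ exceeds a small constant, return $0$. Otherwise we may assume that $\eta\le r/2$, $\nu(r)\ge240\ell_n$ and $\rho\nu(r)/64\ge C_2\ell_n$. Run the first stage of \SMN, work on $\cE$, and fix $i,j\in T$.

\step{Step 1. (Anchor blocks).} By Lemma~\ref{lem:center} with $b=1/8$, choose $\bw,\bz\in\Sph$ with $\|\bw+\hat\bu_i\|\wedge\|\bz+\hat\bv_j\|\wedge\|\bz+\bw\|\ge1/2$. Let $(\bz^\alpha)\subset\cB(\bz,1/8)$ and $(\bw^\alpha)\subset\cB(\bw,1/8)$ be $r$-nets of these caps, of size $O(1)$. Put $I^\alpha=\cU(\bz^\alpha,r)$ and $J^\alpha=\cV(\bw^\alpha,r)$, and define
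\[
\bH=\big(x(I^\alpha,J^{\alpha'})\big)_{\alpha,\alpha'},\qquad\bg=\big(x(i,J^\alpha)\big)_\alpha,\qquad\bg'=\big(x(I^\alpha,j)\big)_\alpha .
\]
On each of these blocks, $\|\hat\bu_k+\hat\bv_l\|\ge\frac12-2(\frac18+\frac1{16})=\frac18\ge4\eta$, and each block has at least $\nu(r)$ entries. By Proposition~\ref{prop:block} with $b=1/8$, the estimates $\widehat\bH,\hat\bg,\hat\bg'$ formed from $\hat x(\cdot,\cdot)$ have error $O(\tau_n)$. There are $O(n^2)$ blocks in all. For $n$ large, the events $\cE$ and these bounds hold for all pilot sets and pairs with probability at least $1-1/n$.

\step{Step 2. (Conditioning).} Let row $\alpha$ of $\Theta$ be the average of $\theta(\bu_k)^\top$ over $I^\alpha$, and define $\Phi$ from $\phi$ and $J^\alpha$ in the same way. Then $\bH=\Theta\Phi^\top$, $\bg=\Phi\theta(\bu_i)$ and $\bg'=\Theta\phi(\bv_j)$.

Let $\be$ be a unit vector. Move from $\tilde\theta(\bQ^\top\bz)$ along a great circle towards the nearer of $\pm\be$, through the angle $\kappa/8$ or until that point is reached. The endpoint $\mathbf y$ satisfies $|\be^\top\mathbf y|\ge\sin(\kappa/8)\ge\kappa/16$. Since $\tilde\theta$ is onto, $\mathbf y=\tilde\theta(\bu)$ for some $\bu$. Non-degeneracy gives $\bQ\bu\in\cB(\bz,1/8)$ and $|\be^\top\theta(\bu)|\ge m\kappa/16$.

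Choose $\alpha$ with $\|\bQ\bu-\bz^\alpha\|\le r$. Every $k\in I^\alpha$ has $\|\bu_k-\bu\|\le2r+\eta\le3r$. Hence $\|\Theta\be\|\ge m\kappa/16-3Lr\ge m\kappa/32$. The same holds for $\Phi$. So both matrices have full column rank, and
\[
\operatorname{rank}\bH=d,\qquad\sigma_d(\bH)\ge(m\kappa/32)^2,\qquad\bH^\dagger=(\Phi^\top)^\dagger\Theta^\dagger,\qquad x_{ij}=\bg^\top\bH^\dagger\bg' .
\]

\step{Step 3. (Imputation).} Let $\widehat\bH_d$ be a best rank-$d$ approximation of $\widehat\bH$, and return $\hat x_{ij}=\hat\bg^\top\widehat\bH_d^\dagger\hat\bg'$. We have $\|\widehat\bH_d-\bH\|\le2\|\widehat\bH-\bH\|=O(\tau_n)$. For small $\tau_n$, Weyl's inequality gives $\sigma_d(\widehat\bH_d)\ge\sigma_d(\bH)/2$. Lemma~\ref{lem:pinv} then gives $\|\widehat\bH_d^\dagger-\bH^\dagger\|=O(\tau_n)$. Since $\|\bg\|$, $\|\bg'\|$ and $\|\bH^\dagger\|$ are $O(1)$, we conclude that $|\hat x_{ij}-x_{ij}|=O(\tau_n)$.\qed

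\section{Helper Lemmas}

\begin{lemma}[Matrix Bernstein inequality; Theorem 1.6 of \cite{Tropp}]\label{lem:bern}
Let $\mathbf S_k$ be independent centered $d_1\times d_2$ matrices with $\|\mathbf S_k\|\le R$ and $\|\sum_k\EE\mathbf S_k\mathbf S_k^\top\|\vee\|\sum_k\EE\mathbf S_k^\top\mathbf S_k\|\le v$. For $t>0$,
\[
\PP\Big(\Big\|\sum_k\mathbf S_k\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(\frac{-t^2/2}{v+Rt/3}\Big).
\]
In particular, if $d_1,d_2\le n$, then $\|\sum_k\mathbf S_k\|\le C(\sqrt{v\ell_n}+R\ell_n)$ with probability at least $1-e^{-10\ell_n}$.
\end{lemma}

\begin{lemma}[Spherical caps; the lower bound is Lemma 2.3 of \cite{Ball}]\label{lem:cap}
There is a constant $K_d$ depending only on $d$ such that, for $0\le r\le2$,
\[
(r/4)^{d-1}\le\tfrac12(r/2)^{d-1}\le\mu(\cB(\bz,r))\le K_d\,r^{d-1}.
\]
\end{lemma}

\begin{lemma}[Le Cam and Fano inequalities; Chapter 2 of \cite{Tsybakov}]\label{lem:test}
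(i) For probability measures $\mathsf P,\mathsf P'$ and any event $E$, we have $\mathsf P(E)+\mathsf P'(E^c)\ge\frac12\mathrm{Aff}(\mathsf P,\mathsf P')^2$.
(ii) If $M\ge2$ and $\mathrm{KL}(\mathsf Q_\alpha\,\|\,\mathsf Q_0)\le D$ for all $\alpha\in[M]$, then every test among $\mathsf Q_1,\dots,\mathsf Q_M$ has average error probability at least $1-(D+\log2)/\log M$.
\end{lemma}

\begin{lemma}[Theorem 3.3 of \cite{Stewart}]\label{lem:pinv}
For matrices $\bH_1,\bH_2$ of the same size,
\[
\|\bH_1^\dagger-\bH_2^\dagger\|\le\tfrac{1+\sqrt5}2\big(\|\bH_1^\dagger\|\vee\|\bH_2^\dagger\|\big)^2\,\|\bH_1-\bH_2\| .
\]
\end{lemma}

\end{document}
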